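# Chamfer Rewards That One Arm Can Always Improve

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot that rearranges objects from images needs a reward that does not rely on knowing which object belongs to which goal. The Chamfer reward of Haramati, Daniel and Tamar (2024) is designed for this purpose. It replaces a ground-truth reward with a useful property: in every unsolved state, a small push of a single object improves the reward. We ask whether a matching-free reward can keep this property when objects look alike, and show that the Chamfer reward does not. We then replace the nearest-neighbor distance by a soft minimum with exponent $p$, raised to a power $s$. In dimension $d\ge2$, the property holds for all numbers of objects and all appearance weights exactly when
$$p\ \ge\ s+d-4+2\sqrt{d-1}.$$
On a table the condition is $p\ge s$, so a harmonic sum of distances suffices. For $s>2$ the guarantee covers every feasible pattern of visual ambiguity, so greedy pushing implicitly solves a bipartite matching problem.

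## 1 Introduction

Rearranging objects is a basic robotic task, and the usual reward for it is the negative total distance from objects to their goals. This reward suits a robot with one arm. Wherever the objects are, the arm can choose a misplaced one, push it slightly, and be rewarded at once.

From pixels, the correspondence between objects and goals is unknown. Haramati et al. (2024) represent both images as sets of particles and compare them with a Chamfer-type distance that matches by appearance and measures by position. Their experiments with this reward use cubes of distinct colors. Elsewhere in their paper, however, cubes share colors, and the encoder sometimes confuses different objects. This suggests a question:

> When objects look alike, can a reward computed without matching still guarantee that a small push of one object always makes progress?

This asks for more than the absence of spurious local minima. Leaving a saddle point may require several objects to move together. To a single arm, such a state can look like a strict optimum.

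Our main contribution is a complete answer for a two-parameter family of rewards, each computed by one cross-attention pass. Above a sharp threshold, every optimal policy completes the task, for every discount factor and every number of objects. Below it, some unsolved states penalize every small push. Our examples are built from $d$-regular trees, which is how $2\sqrt{d-1}$ enters the threshold.

Finally, we examine three ingredients of Chamfer rewards: matching by appearance, matching by position, and averaging over cameras. Each can create a false optimum with at most three objects.

## 2 Related Work

**Chamfer rewards:** Wu et al. (2021) introduced density-aware weights for the Chamfer distance, and Haramati et al. (2024) separated its matching distance from its measuring distance. Neither proves a guarantee about false optima. The optimal assignment cost has the property we seek, but obtains it by solving the matching problem at every evaluation.

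**Soft clustering:** We claim no novelty for our formula. With unit weights, it includes the objectives of $k$-harmonic means (Zhang et al., 1999), fuzzy $c$-means (Hathaway & Bezdek, 1995), probabilistic distance clustering (Ben-Israel & Iyigun, 2008) and power $k$-means (Xu & Lange, 2019). Teboulle (2007) gives a common framework, and Hamerly & Elkan (2002) find experimentally that soft memberships lead to better optima. We know of no earlier result that determines when moving a single center always suffices.

**Potentials without false optima:** The closest analysis is that of Panigrahy et al. (2018). They match moving charges to fixed ones, one at a time, using specially constructed potentials and adjustable charges. Like them, we borrow from Earnshaw's theorem the idea of examining the trace of the Hessian. To reach the sharp threshold, we combine it with directional information and a counting argument. In multi-robot planning, Zavlanos & Pappas (2008) use multi-destination potentials together with a coordination protocol. Here the reward alone resolves conflicts.

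## 3 Background

**One-arm rearrangement:** The workspace $T\subset\mathbb R^d$, with $d\ge2$, is compact and convex and has nonempty interior. A state is a tuple $X=(x_1,\dots,x_N)\in T^N$ of point objects. The goals $y_1,\dots,y_n\in T$ are distinct.

Fixed *appearance weights* $\kappa_{ij}\ge0$ describe how well object $i$ resembles goal $j$. The goal *accepts* the object if $\kappa_{ij}>0$. A goal is *filled* if an accepted object lies on it, and a state is *solved* if all goals are filled.

A *push* replaces one $x_i$ by $\Pi_T(x_i+\xi)$, where $\|\xi\|\le h$ and $\Pi_T$ is the nearest-point projection onto $T$. Given a cost $C$ and a discount $\gamma\in[0,1)$, the agent maximizes $-\sum_{k\ge0}\gamma^kC(X_{k+1})$. A trajectory is *optimal* if each of its tails is optimal from its own starting state. The case $\gamma=0$ is the greedy agent.

**Generalized Density-Aware Chamfer (GDAC) distance:** Let $S_j$ be the set of objects whose nearest goal under a distance $D_2$ is $j$. For a position distance $D_1$ and a constant $\varepsilon\in[0,1]$, the GDAC cost is
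$$\frac1{\#\{j:S_j\neq\emptyset\}}\sum_j\frac1{|S_j|+\varepsilon}\sum_{i\in S_j}D_1(x_i,y_j),$$
plus the same expression with objects and goals exchanged. The Chamfer reward is its negative, averaged over cameras, with $D_2$ comparing visual features.

## 4 Method

### 4.1 Power Chamfer Reward

Write $r_{ij}=\|x_i-y_j\|$. For a *matching exponent* $p>0$ and a *measuring exponent* $s>0$, define
$$\rho_j=\Big(\sum_{i:\,\kappa_{ij}>0}\kappa_{ij}\,r_{ij}^{-p}\Big)^{-1/p},\qquad C_{p,s}(X)=\sum_{j=1}^n\rho_j^{\,s},$$
with $\rho_j=0$ when goal $j$ is filled. The reward is $-C_{p,s}$.

The cost is continuous and vanishes exactly at solved states. The sum inside $\rho_j$ is the softmax normalizer of a cross-attention layer with logits $\log\kappa_{ij}-p\log r_{ij}$. If each goal accepts one object with weight $1$, then $-C_{p,1}$ is the ground-truth reward up to scale.

### 4.2 Absence of Traps

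**Definition 1.** A *trap* of a cost is an unsolved state at which, for some $h>0$, no push lowers the cost.

**Assumption 2.** The task is feasible: distinct accepted objects can be assigned to all goals. If $s\le2$, we also require that acceptance is by color. That is, objects and goals have colors, and $\kappa_{ij}>0$ exactly when the colors agree.

Colors may repeat, and the positive weights are arbitrary. Appendix A.2 shows that the extra requirement for $s\le2$ cannot be dropped. We state the main result here and prove it in Appendix A.1.

**Theorem 3.** *Let $d\ge2$ and $p,s>0$, and set $p^*=s+d-4+2\sqrt{d-1}$.*

1. *If $p\ge p^*$, then $C_{p,s}$ has no traps in any task satisfying Assumption 2. For every $h>0$ and $\gamma\in[0,1)$, every optimal trajectory converges to the set of solved states.*
2. *If $p<p^*$, then $C_{p,s}$ has a trap in some task with $N=n$ and all weights positive. For all sufficiently small $h$ and $\gamma$, the only optimal trajectory from this trap never moves.*

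On a table, $p^*=s$. So whenever acceptance is by color, the *harmonic Chamfer cost*
$$C_{1,1}(X)=\sum_j\Big(\sum_i\frac{\kappa_{ij}}{\|x_i-y_j\|}\Big)^{-1}$$
has no traps, and it lies exactly on the threshold.

The planar cost $C_{3,3}$ has no traps for any feasible acceptance pattern. Such patterns arise when noisy features are thresholded. The agent may then have to take an object off a filled goal because another goal needs it. Greedy pushing makes these exchanges without computing an assignment.

For repeated colors, greedy pushing also takes only polynomially many steps. Appendix A.3 proves the following, with no attempt to optimize exponents.

**Proposition 4.** *Let $d=2$, $\operatorname{diam}T\le1$ and $h,\epsilon\in(0,1]$. Consider a feasible task with acceptance by color and weights in $\{0,1\}$. Within $O(N^4h^{-2}\epsilon^{-21})$ pushes, the greedy agent for $C_{4,3}$ reaches a state with all $\rho_j\le\epsilon$. Each goal is then within $N^{1/4}\epsilon$ of an object of its color.*

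### 4.3 Multiple Views

Model each camera as an invertible affine map of the table plane, and compute $C_{p,s}$ in each image. Under the hypotheses of Theorem 3(1), the *minimum* of these costs has no traps. To see this, apply the theorem in a view that attains the minimum and pull the improving push back to the table. Section 5 shows that the *average* can have traps.

## 5 Comparison with the Chamfer Reward

In the following planar tasks, every goal accepts every object.

**Matching by appearance.** Give two goals the scalar features $0$ and $-\delta$, and two objects the features $\delta$ and $2\delta$, with $\delta>0$ arbitrarily small. Both objects select goal 1, and both goals select object 1. If $D_1$ is given by a norm, the GDAC cost is
$$\frac{2\|x_1-y_1\|+\|x_1-y_2\|+\|x_2-y_1\|}{2+\varepsilon}.$$
By the triangle inequality, its unique minimizer is $x_1=x_2=y_1$. Even the global optimum leaves a goal empty.

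**Matching by position.** Let $D_1=D_2$ be Euclidean distance and let $e$ be a unit vector. Put goals at $0,\delta e,e$ and objects at $0,e,e$. This pattern is familiar from bad optima in clustering (Jin et al., 2016). Fix any $\gamma<1$, and take $h\le1/4$ and $\delta<(1-\gamma)/48$.

The initial cost is at most $\delta$. To approach a solved state, some object must at some time satisfy $\langle x_i,e\rangle\in[3/8,5/8]$. It is then at distance at least $1/4$ from every goal, and its weight in the cost is at least $1/12$. The cost is therefore at least $1/48$. By Lemma 9, the cost along an optimal trajectory never exceeds $\delta/(1-\gamma)<1/48$. So no optimal trajectory completes the task.

Keeping only the goal-to-object term $\sum_j\min_i r_{ij}$ does not remove traps either. The state $(\delta e/2,e,e)$ is one.

**Averaging over views.** Take any per-view cost that is nonnegative, continuous in objects and goals, and zero exactly when the objects cover the goals. Let $T=[-1,2]^2$, with goals $(0,0)$ and $(1,1)$. Use the oblique cameras $\operatorname{diag}(1,\eta)$ and $\operatorname{diag}(\eta,1)$.

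At $\eta=0$, the averaged cost vanishes at $X^0=((0,1),(1,0))$ and is positive on the sphere of radius $1/4$ around $X^0$. For small $\eta>0$, it is therefore still smaller at $X^0$ than anywhere on this sphere. Hence it has a local minimum inside the ball, where no state is solved. This applies even to the optimal assignment cost.

## 6 Conclusion and Future Work

We determined exactly when a power Chamfer reward can always be improved by one small push. For tabletop tasks, the analysis suggests three changes to the Chamfer reward: measure only from goals to objects, replace the nearest neighbor by a harmonic sum, and take the best view instead of the average.

**Limitations:** Objects are points with fixed appearance. We do not model collisions, occlusion or the travel of the arm. The results concern the reward and its optimal policies, and we ran no learning experiments. For general acceptance patterns we prove no rate, and the improvements may be very small.

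**Future work:** The traps in Theorem 3(2) use unequal appearance weights. When all weights equal $1$, our condition remains sufficient, but we do not know whether it is necessary.

## Appendix A: Theory

### A.1 Main Theorem Proof

#### A.1.1 Lemmas

For an unfilled goal $j$ and an accepted object $i$, define
$$a_{ij}=\kappa_{ij}\Big(\frac{\rho_j}{r_{ij}}\Big)^p,\qquad w_{ij}=\frac{\rho_j^s\,a_{ij}}{r_{ij}^2},\qquad u_{ij}=\frac{x_i-y_j}{r_{ij}}.$$
Pairs that are not accepted have $a_{ij}=w_{ij}=0$ and are omitted from sums. We call $a_{ij}$ the *share* of object $i$ in goal $j$. The shares in each goal sum to $1$. Set
$$t(a)=p+2-(p+s)a,\qquad L=p+4-s,\qquad q=\sqrt{d-1}.$$
Then $t(a)+t(1-a)=L$, and $p\ge p^*$ is equivalent to $L\ge(1+q)^2$.

Differentiating in $x_i$ gives $\nabla_i\log w_{ij}=-t(a_{ij})u_{ij}/r_{ij}$ and
$$\nabla_i\rho_j^s=s\,w_{ij}(x_i-y_j),\qquad \nabla_i^2\rho_j^s=s\,w_{ij}\big(\mathrm{Id}-t(a_{ij})\,u_{ij}u_{ij}^\top\big).\tag{1}$$

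Let $J$ be the set of unfilled goals and let $F=\sum_{j\in J}\rho_j^s$. This function is smooth near the current state. Call object $i$ *stuck* if some goal in $J$ accepts it, $\nabla_iF=0$, and $\nabla_i^2F\succeq0$. With $W_i=\sum_{j\in J}w_{ij}>0$, the last two conditions read
$$\sum_{j\in J}w_{ij}r_{ij}u_{ij}=0,\qquad \sum_{j\in J}w_{ij}\,t(a_{ij})\,u_{ij}u_{ij}^\top\preceq W_i\,\mathrm{Id}.\tag{2}$$

For the next two lemmas, assume $L\ge(1+q)^2$. Put $t_-=L/(1+q)$ and $t_+=qL/(1+q)$. Then
$$2\le t_-\le \frac L2\le t_+,\qquad t_-+t_+=L,\qquad \frac1{t_-}+\frac{d-1}{t_+}=\frac{(1+q)^2}{L}\le1.\tag{3}$$
Define $\beta$ by $t(\beta)=t_+$, so that $t(1-\beta)=t_-$. Since $t(1/2)=L/2\le t_+\le L-2<t(0)$, we have $0<\beta\le1/2$. Equality holds exactly when $d=2$.

Say that $i$ *owns* $j$ if $a_{ij}>1-\beta$. Each goal has at most one owner. We also assign a *charge* $g(a)$ to each share:

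- For $d\ge3$, $g$ equals $0$ on $[0,\beta]$, equals $1$ on $[1-\beta,1]$, and is linear in between.
- For $d=2$, $g(a)$ equals $0$, $1/2$ or $1$ according to whether $a$ is below, equal to or above $1/2$.

We first show that a stuck object either owns a goal or uses more charge than one goal can supply.

**Lemma 5.** *Every $j\in J$ satisfies $\sum_i g(a_{ij})\le1$. Every stuck object $i$ that owns no goal satisfies $\sum_{j\in J}g(a_{ij})>1$.*

*Proof.* The first claim is immediate if $d=2$ or if at most one share exceeds $\beta$. If $d\ge3$ and $m\ge2$ shares exceed $\beta$, the sum is at most $(1-m\beta)/(1-2\beta)\le1$.

For the second claim, consider the goals in $J$ that accept $i$. Write $t_j=t(a_{ij})\ge t_-$ and $\tau_j=w_{ij}t_j/W_i>0$. By definition, $\sum_j\tau_j/t_j=1$. Taking the trace in (2) gives $\sum_j\tau_j\le d$. Testing (2) on $u_{ij}$ gives
$$\tau_j+\sum_{l\ne j}\tau_l\langle u_{il},u_{ij}\rangle^2\le1.$$
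The first equation in (2) forces one of these inner products to be nonzero. Hence $\tau_j<1$ for every $j$.

Suppose $d=2$. Then $2\ge\sum_j\tau_j\ge t_-\sum_j\tau_j/t_j=t_-\ge2$. So $\sum_j\tau_j=2$ and every $t_j$ equals $t_-$, which means that every share is $1/2$. Since each $\tau_j<1$, there are at least three goals in the sum. The total charge is at least $3/2$.

Suppose $d\ge3$, and let $\Delta=1/t_--1/t_+>0$. Convexity and monotonicity of $1/t$ give $1/t_j\le1/t_++\Delta\,g(a_{ij})$. Combining this with (3),
$$\frac d{t_+}+\Delta\ \le\ 1\ =\ \sum_j\frac{\tau_j}{t_j}\ \le\ \frac d{t_+}+\Delta\sum_j\tau_j\,g(a_{ij}).$$
Thus $\sum_j\tau_jg(a_{ij})\ge1$, and the claim follows from $\tau_j<1$. ∎

**Lemma 6.** *If $J\ne\emptyset$, fewer than $|J|$ objects are stuck.*

*Proof.* Suppose that $I$ is a set of $|J|$ stuck objects. By Lemma 5, their total charge is at most $|J|$. An owner has charge at least $1$, and a stuck non-owner has charge greater than $1$. Hence every object in $I$ is an owner, and ownership is a bijection from $I$ to $J$.

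Relabel so that object $i$ owns goal $i$. For distinct $i,j$ we have $a_{ij}\le1-a_{jj}<\beta$. With $b_{ij}=|a_{ij}-1/2|$, it follows that
$$t(a_{ij})>t_+,\qquad b_{ij}\ge b_{jj}>0\qquad(i\neq j).\tag{4}$$

Fix $i\in I$ and put $c_j=\langle u_{ij},u_{ii}\rangle$, so that $c_i=1$. Take the trace of (2) on the hyperplane orthogonal to $u_{ii}$. By (4),
$$t_+\sum_jw_{ij}(1-c_j^2)\le(d-1)W_i.$$
By (3), this implies $\sum_jw_{ij}c_j^2\ge W_i/t_-$. Testing (2) on $u_{ii}$ now gives
$$\sum_jw_{ij}\,t(a_{ij})\,c_j^2\ \le\ W_i\ \le\ \frac L2\sum_jw_{ij}c_j^2.$$
Since $t(a)-L/2=(p+s)(1/2-a)$, this says
$$\sum_{j\ne i}w_{ij}c_j^2\,b_{ij}\le w_{ii}b_{ii}.\tag{5}$$

The first equation in (2) gives $w_{ii}r_{ii}=-\sum_{j\ne i}w_{ij}r_{ij}c_j$. By Cauchy–Schwarz and (5),
$$w_{ii}^2r_{ii}^2\le w_{ii}b_{ii}\sum_{j\ne i}\frac{w_{ij}r_{ij}^2}{b_{ij}}.$$
Substituting $w_{ij}r_{ij}^2=\rho_j^sa_{ij}$ and using (4), we get
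$$\frac{\rho_i^s\,a_{ii}}{b_{ii}}\le\sum_{j\ne i}\frac{\rho_j^s\,a_{ij}}{b_{jj}}.$$
Summing over $i\in I$ yields
$$\sum_j\frac{\rho_j^s}{b_{jj}}\,a_{jj}\ \le\ \sum_j\frac{\rho_j^s}{b_{jj}}\,(1-a_{jj}).$$
This is impossible, because every $a_{jj}>1/2$. ∎

The next two lemmas construct traps below the threshold.

**Lemma 7.** *Fix the positions. Prescribe numbers $w_{ij}\ge0$, with at least one positive number for each goal and with $r_{ij}>0$ whenever $w_{ij}>0$. Then appearance weights with the same support realize these numbers. The resulting shares in goal $j$ are proportional to $w_{ij}r_{ij}^2$.*

*Proof.* Set $\rho_j^s=\sum_iw_{ij}r_{ij}^2$, then $a_{ij}=w_{ij}r_{ij}^2/\rho_j^s$, and then $\kappa_{ij}=a_{ij}(r_{ij}/\rho_j)^p$. These satisfy $\sum_i\kappa_{ij}r_{ij}^{-p}=\rho_j^{-p}$, as required. ∎

**Lemma 8.** *If $L<(1+q)^2$, there is a task with $N=n$ and all weights positive that has the following state. No object lies on a goal, $\nabla C_{p,s}=0$, and $\nabla_i^2C_{p,s}\succ0$ for every $i$.*

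*Proof.* Let $\phi(a)=1/\max\{t(a),1/2\}$. This function is positive and continuous, and $\phi(a)t(a)\le1$. We claim that
$$\phi(a)+(d-1)\phi(1-a)>1\qquad\text{for all }a\in[0,1].$$
If $t(a)$ or $t(1-a)$ is at most $1/2$, one term is at least $2$. Otherwise, Cauchy–Schwarz bounds the sum below by $(1+q)^2/L>1$. By compactness and uniform continuity, some integer $D\ge2$ satisfies
$$\phi\Big(\frac{\ell-1}D\Big)+(d-1)\,\phi\Big(1-\frac\ell D\Big)>1\qquad(\ell=1,\dots,D).\tag{6}$$

*Trees.* Take $2d$ rooted trees with levels $1,\dots,D$, in which every vertex before the last level has $d-1$ children. Each vertex is an object and each edge is a goal.

Give every vertex one parent slot and $d-1$ child slots. At level $\ell$, the parent slot has target share $(\ell-1)/D$, and each child slot has target share $1-\ell/D$. The two target shares on an edge are positive and sum to $1$. The parent slot of a root and the child slots of a leaf have no edge. We call these slots *free*, and their target share is $0$.

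Working from the roots, label the slots at each vertex bijectively by $1,\dots,d$, so that both ends of each edge receive the same label.

*Positions.* Draw an edge labeled $m$ as a segment parallel to the basis vector $e_m$, with its goal on the segment. An endpoint with target share $a$ lies at distance $\lambda\sqrt{a/\phi(a)}$ from the goal, where $\lambda>0$ is a scale for that edge. For generic scales and root positions, all points are distinct. Add $2d$ distant goals at $\pm Re_m$, where $R$ is large. Now $N=n$.

*Weights.* We prescribe the numbers $w_{ij}$ and apply Lemma 7.

- For an edge goal, give an endpoint with target share $a$ the value $\phi(a)$. Give every other object the value $R^{-1/2}$.
- For the goals $\pm Re_m$, give object $i$ the values $\sigma_{im}/2\pm\delta_{im}$. Here $\sigma_{im}=\phi(0)$ if its slot $m$ is free, and $\sigma_{im}=R^{-1/2}$ otherwise.

With these choices,
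$$\sum_jw_{ij}(x_i-y_j)=z_i-2R\sum_m\delta_{im}e_m,$$
where $z_i$ does not depend on the $\delta_{im}$ and stays bounded as $R\to\infty$. Set $\delta_{im}=\langle z_i,e_m\rangle/(2R)$. The gradient then vanishes exactly, and all $w_{ij}$ are positive for large $R$.

*Hessians.* Let $R\to\infty$. The shares in each edge goal converge to their targets. By (1), an edge in slot $m$ with target share $a$ contributes at least $\phi(a)\,\mathrm{Id}-e_me_m^\top-o(1)$ to $s^{-1}\nabla_i^2C_{p,s}$.

If slot $m$ is free, the goals $\pm Re_m$ together give the same bound with $a=0$. Indeed, their $w$-values sum to $\phi(0)$, their directions tend to $\mp e_m$, and $t(a_{ij})\le t(0)$. All other contributions are $o(1)$.

Summing over the $d$ slots, an object at level $\ell$ has
$$s^{-1}\nabla_i^2C_{p,s}\succeq\Big(\phi\big(\tfrac{\ell-1}D\big)+(d-1)\,\phi\big(1-\tfrac\ell D\big)-1-o(1)\Big)\mathrm{Id}.$$
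By (6), this is positive definite for large $R$. Finally, translate and shrink the configuration into the interior of $T$. This only rescales the cost. ∎

The last lemma connects single pushes to optimal trajectories.

**Lemma 9.** *Let $C\ge0$ be bounded, and let $G(X)\ge0$ be the supremum of the decrease in $C$ over all pushes from $X$. Every optimal trajectory satisfies $C(X_k)\le C(X_0)/(1-\gamma)$ for all $k$, and $\sum_kG(X_k)<\infty$.*

*Proof.* Let $V_k=(1-\gamma)\sum_{l\ge0}\gamma^lC(X_{k+1+l})\ge0$. The agent could push once and then stop, so $V_k\le C(X_k)-G(X_k)$. For $k\ge1$, it follows that
$$V_{k-1}=(1-\gamma)C(X_k)+\gamma V_k\ \ge\ V_k+(1-\gamma)G(X_k).$$
Telescoping proves the second claim. The first follows from $(1-\gamma)C(X_k)\le V_{k-1}\le V_0\le C(X_0)$. ∎

#### A.1.2 Proof

**Part 1.** Let $X$ be unsolved, so that $J\neq\emptyset$. Suppose that an object is accepted by a goal in $J$ and is not stuck. By Taylor's theorem, moving it a small distance $\lambda$ in a suitable direction lowers $F$ by at least $c\lambda^2$, for some $c>0$. It remains to find such an object and to control the filled goals.

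If $s>2$, feasibility implies that at least $|J|$ objects are accepted by goals in $J$. By Lemma 6, one of them is not stuck. After it moves, each previously filled goal has $\rho_j=O(\lambda)$. These goals add $O(\lambda^s)=o(\lambda^2)$, so the total cost decreases.

If $s\le2$, acceptance is by color. Reserve one accepted object on each filled goal. These objects are distinct because the goals are distinct. In each color, the unreserved objects are at least as numerous as the unfilled goals. So at least $|J|$ unreserved objects are accepted by goals in $J$. By Lemma 6, one of them is not stuck. Moving it lowers $F$ and keeps every filled goal filled.

Projecting the moved object onto $T$ increases none of its distances to goals, so it cannot raise the cost. Thus $X$ is not a trap.

Consequently, for every $h>0$, the function $G$ is positive at all unsolved states. It is continuous, being the maximum of a continuous function over a fixed compact set of pushes. Lemma 9 gives $G(X_k)\to0$ along any optimal trajectory. Every limit point is therefore solved, and compactness of $T^N$ completes the proof.

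**Part 2.** The state $X^0$ of Lemma 8 is a trap. Let $H$ be the full Hessian there, and let $\mu>0$ be a lower bound for the eigenvalues of its diagonal blocks.

Suppose that one push takes $X^0+\zeta$ to $X^0+\zeta'$. The difference $v=\zeta'-\zeta$ lies in one block. Hence, for a constant $K_1$,
$$\zeta'^\top H\zeta'\ \ge\ \mu\|v\|^2-2\|H\|\|\zeta\|\|v\|-\|H\|\|\zeta\|^2\ \ge\ \frac\mu4\|\zeta'\|^2-K_1\|\zeta\|^2.$$
Taylor's theorem gives $c,K,h_0>0$ such that
$$C_{p,s}(X^0+\zeta')-C_{p,s}(X^0)\ \ge\ c\|\zeta'\|^2-K\|\zeta\|^2\tag{7}$$
whenever $\|\zeta'\|\le2h_0$. Let $h\le h_0$. If $\|\zeta'\|>2h_0$, then $\|\zeta\|>h_0$. Since $T$ is bounded, enlarging $K$ makes (7) hold for every push.

Summing (7) along a trajectory that starts at $X^0$ gives
$$\sum_{k\ge0}\gamma^k\big(C_{p,s}(X_{k+1})-C_{p,s}(X^0)\big)\ \ge\ (c-\gamma K)\sum_{k\ge0}\gamma^k\|X_{k+1}-X^0\|^2.$$
For $0<\gamma<c/K$, staying at $X^0$ is therefore uniquely optimal. For $\gamma=0$, apply the same inequality to each tail. ∎

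### A.2 The Color Assumption Is Needed for $s\le2$

Put goals at $\pm e$ and $\pm2e$. Place two objects at $\pm e$, each accepted by the goal beneath it and by both outer goals. Away from the goals, place one object accepted only by $e$ and one accepted only by $-e$. This task is feasible.

The first two objects lie between the outer goals. By Lemma 7, we can choose the outer weights so that their gradients in (1) cancel. Moving either object by a small $\xi$ then lowers the outer terms by at most $K\|\xi\|^2$, for some constant $K$.

The same move raises the object's inner term by at least $(2\kappa)^{-s/p}\|\xi\|^s$, where $\kappa$ is its inner weight. For $s\le2$ and small $\kappa$, the increase dominates. Moving the other two objects changes nothing. So the state is a trap, whatever the value of $p$.

### A.3 Proof of Proposition 4

Here $t(a)=6-7a$. We write $c$ and $K$ for positive absolute constants, which may change between uses.

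As a function of one object's position $x$, each term of the cost is either constant or equal to $f_B(x-y_j)$, where
$$f_B(z)=\|z\|^3(1+B\|z\|^4)^{-3/4},\qquad B\ge0.$$
The functions $f_0$ and $f_1$ are $C^2$, have zero Hessian at the origin, and have bounded third derivatives elsewhere. For $B>0$ we have $f_B(z)=B^{-3/4}f_1(B^{1/4}z)$, so the third-derivative bound is uniform in $B$. Hence $\nabla_i^2C_{4,3}$ is $KN$-Lipschitz in $x_i$, and its norm is at most $KN$ within distance $1$ of $T$.

Suppose that some goal has $\rho_j>\epsilon$. We bound $G$ from below. By continuity of $G$, we may assume that no object lies on a goal. Restrict attention to the color of this goal.

*Case 1: some object $i$ has all its shares at most $5/9$.* Then $2-t(a_{il})\le-1/9$ for every goal $l$. Also $w_{ij}=\rho_j^7/r_{ij}^6\ge\epsilon^7$. By (1), the Hessian of object $i$ has trace at most $-\epsilon^7/3$, and thus an eigenvalue at most $-\epsilon^7/6$. Push along the eigenvector, choosing the sign that makes the linear term nonpositive. A push of length $ch\epsilon^7/N$ lowers the cost by at least $ch^2\epsilon^{21}/N^2$.

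*Case 2: every object has a share above $5/9$.* These shares lie in distinct goals. By feasibility they define a bijection, which we label as the identity. Since $w_{il}r_{il}=\rho_l^2a_{il}^{5/4}$, equation (1) gives
$$\sum_i\|\nabla_iC_{4,3}\|\ \ge\ 3\sum_l\rho_l^2\big(a_{ll}^{5/4}-(1-a_{ll})^{5/4}\big)\ \ge\ c\epsilon^2.$$
Some object therefore has gradient norm at least $c\epsilon^2/N$. Pushing it against the gradient by $ch\epsilon^2/N^2$ lowers the cost by at least $ch\epsilon^4/N^3$.

Projection onto $T$ preserves these decreases. In both cases, then, $G\ge ch^2\epsilon^{21}/N^3$. The initial cost is at most $N$, which gives the bound on the number of pushes. Finally, the nearest accepted object to goal $j$ is at distance at most $N^{1/4}\rho_j$. ∎
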